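\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Ai}{Ai}

\title{Optimizing Hopfield forms with a buffer: a two-thirds law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

The greedy algorithm for the Hopfield forms gives a sign to each of $n$ Gaussian columns as soon as it sees it. We ask how much energy can be gained if up to $b$ columns at a time may be left unsigned. For both the positive and the negative form, at every load, and for all $1\le b=o(n)$, we show that the best possible gain is of order $(b/n)^{2/3}$, and we determine its leading constant. The upper bound holds for all algorithms, whatever their running time. It is attained by always signing the column most correlated with the current sum. The constant is explicit as $b\to\infty$ and, through the Airy function, for $b=1$. Looking $b$ columns ahead, in contrast, gains only $O((b/n)\log(n/b))$.

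\medskip\noindent{\bf Index Terms: Hopfield models; greedy algorithms; online vector balancing; reordering buffers}.

\section{Introduction}

In the Hopfield model \cite{Hop}, the energy of a configuration $x\in\{-1,1\}^n$ is built from $m$ patterns, the rows of an $m\times n$ matrix $H$. Up to normalization and a term that does not depend on $x$, it is
\begin{equation}
\mathcal H(x)=\frac{\|Hx\|^2}{n^2}=\Big\|\frac1n\sum_{j=1}^n x_jh_j\Big\|^2,
\end{equation}
where $h_1,\dots,h_n$ are the columns of $H$. We take the entries of $H$ to be i.i.d.\ standard normal and $m=\alpha n$ with $\alpha>0$ fixed. Following Stojnic \cite{Sto13}, we call maximizing $\mathcal H$ the positive Hopfield form and minimizing it the negative Hopfield form. We treat them together, with $s=1$ for the first and $s=-1$ for the second.

Besides bounding the ground state energies, \cite{Sto13} studies the greedy algorithm, which goes through the columns in order and gives each the sign that is best for the partial sum. The scaling limit of the recursion derived there is
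\begin{equation}\label{eq:ode}
\phi'=\alpha+2sc\sqrt\phi,\qquad \phi(0)=0,\qquad c=\sqrt{2/\pi},
\end{equation}
and the greedy energy is $\phi(1)$. For $\alpha=1$ this is about $2.526$ for the positive form and $0.307$ for the negative one. The ground state values computed in \cite{Sto23} are about $3.164$ and $0.108$. Stojnic also reports in \cite{Sto13} that re-sorting the columns during the run helps in practice, but does not analyze this. We ask what the freedom to reorder is worth, and how it is best used.

A \emph{$b$-buffer algorithm} sees $h_k$ at step $k$. It then gives irrevocable signs to some of the columns seen so far, leaving at most $b$ unsigned. After step $n$ it signs the rest. It may be randomized, may remember everything, and has unlimited computing power. Thus $b=0$ is the online problem and $b=n$ is the ground state problem. The \emph{gain} of an algorithm with output $x$ is
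\[
\mathcal G=s\big(E\mathcal H(x)-\phi(1)\big),
\]
and $\mathcal G_n(b)$ is the supremum of the gain over $b$-buffer algorithms.

Let $S=\frac1n\sum x_jh_j$, summed over the columns signed so far. The \emph{field} of an unsigned column is $f_j=h_j^TS$. Whenever it holds $b+1$ unsigned columns, the \emph{sorted greedy algorithm} picks one with the largest $|f_j|$ and sets $x_j=s\sign f_j$, where $\sign 0=1$. It empties the buffer at the end by the same rule.

Put $r=\sqrt\phi$ and
\begin{equation}
\omega(t)=\frac{\phi'(1)}{\phi'(t)}=\exp\int_t^1\frac{sc}{r},\qquad
K=\int_0^1\omega(t)\Big(\frac{c\alpha^2}{r(t)}\Big)^{1/3}dt .
\end{equation}
Our main result, Theorem \ref{thm:main}, is that for all $1\le b=o(n)$
\begin{equation}\label{eq:main}
\mathcal G_n(b)=(\lambda_b+o(1))\,K\Big(\frac{3b}{2n}\Big)^{2/3},
\end{equation}
and that the sorted greedy algorithm achieves this. The numbers $\lambda_b\in(0,1]$ depend on neither $\alpha$ nor $s$. They satisfy $\lambda_1\approx0.701$ and $\lambda_b\to1$. For $\alpha=1$ and $1\ll b\ll n$, the gains are about $2.15(b/n)^{2/3}$ for the positive form and $0.78(b/n)^{2/3}$ for the negative one.

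Here is a heuristic for the exponent. Suppose a column is held while $|f_j|<\theta$. A fraction of order $\theta$ of the columns is then held. Each waits about $n\theta^2$ steps and improves its field by about $\theta$. So $b\asymp n\theta^3$, and the gain is of order $\theta^2$. An upper bound must also rule out algorithms that choose earlier signs to suit the waiting columns, or search over all $2^b$ completions. We do this with a relaxed energy that no signing decision can increase.

Much is known at the two ends of the range of $b$. The limiting free energy of the positive model is found in \cite{CCM}, and in \cite{Ali} for Bernoulli patterns. For online signing, Bansal and Spencer \cite{BS} found the optimal order in the maximum norm for random sign vectors. Fiedler, Jackson, Lacker and Niles-Weed \cite{FJLN} found the exact limit for Gaussian vectors, and also solved the Euclidean version of their limiting control problem. Jo and Lee \cite{JL} found the exact online threshold of the binary perceptron. We know of no earlier result that gives even the order of $\mathcal G_n(b)$ for $1\le b=o(n)$. Buffers have been studied in worst-case scheduling \cite{EOW}, and revocable signs in worst-case discrepancy \cite{GGKKS}.

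Several ideas below have precedents. Keeping a few fractional coefficients while signing a sequence goes back to B\'ar\'any and Grinberg \cite{BG}. The last term in Lemma \ref{lem:step} is a form of the reaction term of \cite{TAP}. Free boundary limits for particle systems with removal of an extreme particle are developed in \cite{BBNP,Atar}, and our passage to the limit is close in spirit to the weak formulation of \cite{Atar}. A similar balance produces the exponent $2/3$ for small transaction costs \cite{Rog}.

Section \ref{sec:large} proves (\ref{eq:main}) for growing buffers and Section \ref{sec:fixed} proves it for fixed ones. Section \ref{sec:look} treats lookahead, and Section \ref{sec:conc} concludes.

\section{Hopfield forms with a growing buffer}\label{sec:large}

Throughout, $b\ge1$ and $\gamma=b/n\to0$. We assume $b\to\infty$ only where we say so. Constants $C$ depend only on $\alpha$. By conditioning on their randomness, we may take algorithms to be deterministic. We write $B_k$ for the set of unsigned columns after step $k$, and $S_k$ for the value of $S$ at that time.

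The function $r$ is increasing, and $r(t)\asymp\sqrt t$ on $[0,1]$. Put $r_k=r(k/n)$ and
\begin{equation}\label{eq:theta}
\theta(t)=\Big(\frac{3\alpha\gamma\, r(t)}{2c}\Big)^{1/3},
\quad\text{so that}\quad
\frac{c\theta^2}{r}=\frac{3\alpha\gamma}{2\theta},\qquad
\int_0^1\omega\,\frac{c\theta^2}{r}=K\Big(\frac{3\gamma}2\Big)^{2/3}.
\end{equation}
Let $J_{ij}=s\,h_i^Th_j/n$ for $i\ne j$, and $J_{ii}=0$. By (\ref{eq:ode}),
\begin{equation}\label{eq:gain}
\mathcal G=\frac1nE\,x^TJx-\int_0^12cr .
\end{equation}

We recall a standard consequence of Gordon's comparison theorems.

\begin{theorem}[\cite{DS}]
Let $A$ be an $m\times\ell$ standard Gaussian matrix and let $u>0$. With probability at least $1-2e^{-u^2/2}$, every unit vector $z$ satisfies $\big|\|Az\|-\sqrt m\big|\le\sqrt\ell+u$.
\end{theorem}

Take $u^2=C\ell\log(en/\ell)$ and a union bound over all sets of columns. This gives an event $\Omega$ of probability $1-O(n^{-100})$ on which $\|H\|^2\le Cn$ and, for all $A\subset\{1,\dots,n\}$ and all $j$,
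\begin{equation}\label{eq:rip}
\|J_A\|\le\kappa(|A|),\qquad \Big|\frac{\|h_j\|^2}n-\alpha\Big|\le\kappa(1),\qquad
\kappa(\ell)=C\sqrt{\frac\ell n\log\frac{en}\ell}.
\end{equation}
Here $J_A$ is the principal submatrix. Note that $\kappa(b)=o(\gamma^{1/3})$. The quantities whose expectations we take are bounded by low-degree polynomials in $n$ and $\|H\|$, so the complement of $\Omega$ contributes negligibly, and we omit it. When conditioning on the past, we use only the part of (\ref{eq:rip}) that concerns columns already seen.

The next lemma controls how much a set of columns can move each other's fields, in whatever order they are signed.

\begin{lemma}\label{lem:tri}
On $\Omega$ the following holds. Let $A,A'$ be sets of at most $\ell\le n/4$ columns, let $A$ be ordered in any way, and let $|x_i|\le1$. Then
\[
\sum_{j\in A'}\max_I\Big|\sum_{i\in I}x_iJ_{ij}\Big|\le C\ell\kappa(\ell),
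\]
where $I$ runs over the intervals of $A$.
\end{lemma}

\begin{proof}
At the cost of a factor $2$, consider only initial intervals. For each $j\in A'$, insert an entry for $j$ just after its maximizing interval, and let $\sigma_j$ be the sign of the corresponding sum. We get a list of at most $2\ell$ entries, which we pad to a length that is a power of two. We must bound $\sum\sigma_jx_iJ_{ij}$ over the pairs in which the $A$-entry $i$ precedes the $A'$-entry $j$.

In a list of length $q$, the pairs with one entry in each half contribute at most $q\kappa(q)$, by (\ref{eq:rip}). Repeating this in each half bounds the total by $q\sum_{a=0}^{\log_2q}\kappa(2^{-a}q)\le Cq\kappa(q)$.
\end{proof}

Each bound on the gain will come from a recursion of the form
\begin{equation}\label{eq:rec}
e_0=0,\qquad e_k\le\Big(1+\frac{sa_k}n\Big)e_{k-1}+\frac{d_k}n+\epsilon_k,\qquad 0\le a_k\le\frac c{r_k}.
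\end{equation}
Since $a_k/n\le C/\sqrt{kn}$, the products $\omega_k=\prod_{i=k+1}^n(1+sa_i/n)$ lie in $[1/C,C]$ for large $n$. Hence
\begin{equation}\label{eq:sol}
e_n\le\frac1n\sum_k\omega_kd_k+C\sum_k|\epsilon_k|.
\end{equation}
The reversed recursion gives the corresponding lower bound. If $a_{\lceil nt\rceil}\to c/r(t)$ for every $t>0$, then $\max_k|\omega_k-\omega(k/n)|\to0$ by dominated convergence.

\subsection{Upper-bounding the gain of an arbitrary algorithm}\label{sec:ub}

Suppose $k$ columns have been seen, and those in $B$ are unsigned and carry weights $w_j>0$. Define the relaxed energy
\begin{equation}\label{eq:F}
F=\max\Big\{z^TJz+\sum_{j\in B}w_j(1-z_j^2):\ z\in[-1,1]^k,\ z_j=x_j\text{ for }j\notin B\Big\}.
\end{equation}
Signing a column restricts the feasible set, so \emph{no decision of the algorithm increases $F$}. Once all columns are signed, $F=x^TJx$. It is therefore enough to control the effect of arrivals, and these are independent of the past.

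Let $z^*$ be a maximizer in (\ref{eq:F}), let $y=\frac1n\sum_jz_j^*h_j$, and put
\[
\psi_w(f)=\max_{|a|\le1}\{2af+w(1-a^2)\}=2|f|+\frac{(w-|f|)_+^2}{w}.
\]

\begin{lemma}\label{lem:step}
Suppose $w_j>\kappa\ge\|J_B\|$ for all $j\in B$. Adding an unsigned column $h$ with weight $w$ increases $F$ by at most
\[
\psi_w(h^Ty)+\sum_{j\in B}\frac{(h^Th_j)^2}{n^2(w_j-\kappa)} .
\]
\end{lemma}

\begin{proof}
By first-order optimality, the old objective at a feasible point $z^*+\delta$ is at most $F-\sum_B(w_j-\kappa)\delta_j^2$. If the new coordinate equals $a$, it adds
\[
2as\,h^Ty+w(1-a^2)+\frac{2as}n\sum_{j\in B}\delta_j\,h^Th_j .
\]
Maximize over each $\delta_j\in\mathbb R$ and use $|a|\le1$.
\end{proof}

Let $Z$ be standard normal. The density of $R|Z|$ is at most $c/R$, so
\begin{equation}\label{eq:psi}
E\psi_w(RZ)\le2cR+\min\Big(w,\frac{cw^2}{3R}\Big).
\end{equation}
Also $\psi_w(f)$ is a concave function of $f^2$, with slope $1/\max(w,|f|)$. Taking the tangent at $R^2=r_k^2$ gives
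\begin{equation}\label{eq:tan}
E\psi_w(RZ)\le2cr_k+\frac{cw^2}{3r_k}+a_k(R^2-r_k^2),\qquad
a_k=E\frac{Z^2}{\max(w,r_k|Z|)}\le\frac c{r_k}.
\end{equation}

During step $k$, give every unsigned column the weight $w^{(k)}=\kappa(b)+\theta(k/n)$. Raising the weights at the start of the step increases $F$ by at most $b(w^{(k)}-w^{(k-1)})$. Let $y_{k-1}$ be the vector $y$ just before $h_k$ arrives, let $F_k$ be the value of $F$ after step $k$, and set
\[
e_k=\frac1nEF_k-\int_0^{k/n}2cr .
\]
We have $\|y\|^2=\frac sn z^{*T}Jz^*+n^{-2}\sum_j(z_j^*)^2\|h_j\|^2$, and all but at most $b$ of the $z_j^*$ are signs. Hence
\begin{equation}\label{eq:y}
E\|y_{k-1}\|^2-r_k^2=se_{k-1}+O(\gamma).
\end{equation}
Given the past, $h_k^Ty_{k-1}$ has the law of $\|y_{k-1}\|Z$, and $(h_k^Th_j)^2$ has mean $\|h_j\|^2$. So Lemma \ref{lem:step}, (\ref{eq:tan}) and (\ref{eq:y}) give (\ref{eq:rec}) with
\[
d_k=\frac{c\,(w^{(k)})^2}{3r_k}+\frac{(\alpha+\kappa(1))\gamma}{\theta(k/n)},\qquad
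|\epsilon_k|\le\frac{C\gamma}{nr_k}+\gamma\big(w^{(k)}-w^{(k-1)}\big)+\frac{2c(r_k-r_{k-1})}n .
\]
The errors sum to $O(\gamma)$. We have $d_k\le C\gamma^{2/3}/r_k$. For each $t>0$, we also have $a_{\lceil nt\rceil}\to c/r(t)$ and, by (\ref{eq:theta}), $d_{\lceil nt\rceil}\sim c\theta(t)^2/r(t)$. This leads to the following bound.

\begin{lemma}\label{lem:ub}
If $1\le b=o(n)$, then $\mathcal G_n(b)\le(1+o(1))K(3\gamma/2)^{2/3}$.
\end{lemma}

\begin{proof}
By (\ref{eq:gain}), $\mathcal G\le e_n$. Apply (\ref{eq:sol}), dominated convergence and (\ref{eq:theta}).
\end{proof}

\subsection{Lower-bounding the gain of the sorted greedy algorithm}\label{sec:lb}

For the sorted greedy algorithm put
\[
R_k=\|S_k\|,\quad \zeta_k=h_k^TS_{k-1},\quad M_k=\max_{j\in B_k}|h_j^TS_k|,\quad G_k=(M_{k-1}-|\zeta_k|)_+,
\]
with $M_0=0$. The column signed at step $k$ has a field of size $|\zeta_k|+G_k$. Therefore
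\begin{equation}\label{eq:R}
R_k^2=sQ_k+D_k,\qquad Q_k=\frac2n\sum_{i\le k}(|\zeta_i|+G_i),
\end{equation}
where $D_k$ is the sum of $\|h_j\|^2/n^2$ over the signed columns. Note that $ED_k=\alpha k/n+O(\gamma)$. Emptying the buffer adds only nonnegative terms to $x^TJx$, so $x^TJx/n\ge Q_n$.

We first show that $R_k$ stays close to $r_k$. The sum $\sum_kG_k$ is at most the sum, over the signed columns, of the absolute change in the field between arrival and signing. Any $b$ consecutive steps involve at most $2b$ columns. Applying Lemma \ref{lem:tri} to each such stretch gives $\frac1n\sum_kG_k\le C\kappa(b)$ on $\Omega$.

By Doob's inequality, the maximum modulus of the martingale $\frac1n\sum_{i\le k}(|\zeta_i|-cR_{i-1})$ has $L^2$ norm $O(n^{-1/2})$. Subtract the integrated form of (\ref{eq:ode}) from (\ref{eq:R}), use $|R_i-r_i|\le|R_i^2-r_i^2|/r_i$, and apply Gronwall's inequality. We obtain
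\begin{equation}\label{eq:conc}
E\max_k|R_k^2-r_k^2|^2\le C\kappa(b)^2 .
\end{equation}

Next we use the identity
\begin{equation}\label{eq:id}
2cR=2cr_k+\frac c{r_k}(R^2-r_k^2)-\frac c{r_k}(R-r_k)^2 .
\end{equation}
Since $(R-r)^2$ is at most both $|R^2-r^2|$ and $|R^2-r^2|^2/r^2$, (\ref{eq:conc}) gives
\[
\frac1n\sum_k\frac{E(R_{k-1}-r_k)^2}{r_k}
\le\frac Cn\sum_k\min\Big(\frac{\kappa(b)}{r_k},\frac{\kappa(b)^2}{r_k^3}\Big)
=O(\kappa(b)^{3/2})=o(\gamma^{2/3}).
\]
Thus $EQ_k-\int_0^{k/n}2cr$ satisfies (\ref{eq:rec}) with equality, with $a_k=c/r_k$, $d_k=2EG_k$ and $\sum|\epsilon_k|=o(\gamma^{2/3})$. Consequently
\begin{equation}\label{eq:lb}
\mathcal G\ge\frac1n\sum_k\omega_k\,2EG_k-o(\gamma^{2/3}).
\end{equation}

All terms of this sum are nonnegative, so it can be estimated locally. Fix a large $\Lambda$ and cut the steps into \emph{windows} of length $\lfloor\Lambda n\gamma^{2/3}\rfloor$. Fix $t\in(0,1)$, take the window containing step $\lceil nt\rceil$, and let $k_0$ be the step before it begins. Within the window we write $r=r(k_0/n)$ and $\theta=\theta(k_0/n)$, and $\av$ denotes the average over its steps. The natural unit of time is
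\begin{equation}\label{eq:N}
N=\frac{n\theta^2}\alpha,\qquad\text{for which}\qquad \frac{cN\theta}r=\frac{3b}2 .
\end{equation}
The window has $(L+o(1))N$ steps, where $L=L(t)\ge\Lambda/C$. Estimates within a window may depend on $t$ and $\Lambda$.

We will use the following decomposition, which is valid for any algorithm. Let $q_k$ be the unit vector along $S_{k-1}$ (any unit vector if $S_{k-1}=0$). Let $Z_k=h_k^Tq_k$ and $\hat x_k=s\sign Z_k$. With an auxiliary standard normal $Z_k'$, write
\begin{equation}\label{eq:g}
\hat x_kh_k=g_k+(s|Z_k|-Z_k')q_k .
\end{equation}
Then $g_k$ is standard Gaussian in $\mathbb R^m$, independent of $Z_k$ and of the past.

\begin{lemma}\label{lem:hydro}
If $b\to\infty$, then $\displaystyle\liminf_n\frac r{c\theta^2}\av(2EG_k)\ge1-3L^{-1/4}$.
\end{lemma}

\begin{proof}
We may pass to a subsequence that attains the lower limit and on which $\av(EG_k)=O(\theta^2)$. By (\ref{eq:conc}), $R_k=r+o_P(1)$ uniformly in the window.

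\emph{Step 1: removing the interactions within the buffer.} Call step $k$ a \emph{swap} if $|\zeta_k|<M_{k-1}$. At any other step, the new column is signed at once, with sign $\hat x_k$. Given the past, $|\zeta_k|$ has a decreasing density. So the conditional mean of $G_k$ is at least $M_{k-1}/2$ times the conditional probability of a swap. Separating the cases $M_{k-1}\le\theta$ and $M_{k-1}>\theta$, that probability is at most
\[
\frac{c\theta}{R_{k-1}}+\frac2\theta E(G_k\mid\text{past}).
\]
Hence the window has $O_P(N\theta)=O_P(b)$ swaps, and $O_P(b)$ columns visit the buffer during it.

Give each of these columns a \emph{clean field} $\hat f_j$. It starts from the true field at time $k_0$ or on arrival, changes by $g_k^Th_j/n$ at steps that are not swaps, and does not change at swaps. The difference $f_j-\hat f_j$ has two sources. One is the columns signed at swaps, to which Lemma \ref{lem:tri} applies. The other is the last term in (\ref{eq:g}). It contributes at most $(|Z_k|+|Z_k'|)|Z_k|/n$ per step, because $|h_j^Tq_k|\le|Z_k|$ when there is no swap. Taking maxima over the time spent in the buffer,
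\begin{equation}\label{eq:clean}
\sum_j\max|f_j-\hat f_j|=O_P\big(b\kappa(b)+b\theta^2\big)=o_P(b\theta).
\end{equation}

\emph{Step 2: an evolution equation.} Let $u$ be smooth, even and compactly supported, and let $v=u'$. We follow $\frac1b\sum_{j\in B_k}u(\hat f_j/\theta)$.

At a step that is not a swap, expand to second order and condition on the past and on $Z_k$. The linear term has mean zero, and its variance is $O(1/(bN))$ because $\|H\|^2\le Cn$. The quadratic term has mean $\frac1{2N}\big(\frac1b\sum_ju''(\hat f_j/\theta)+o(1)\big)$ and variance $O(N^{-2})$. The remainder has absolute mean $O(N^{-3/2})$. Such steps make up a fraction $1-O_P(\theta)$ of the window.

At a swap the change is $\frac1b\big(u(\zeta_k/\theta)-u(M_{k-1}/\theta)\big)$, up to errors whose sum is $o_P(1)$ by (\ref{eq:clean}). This expression vanishes unless $|\zeta_k|=O(\theta)$. By (\ref{eq:N}) and an integration by parts, the contribution of a possible swap at step $k$ has conditional mean
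\[
-\frac3{2N}\Big(\int_0^{M_{k-1}/\theta}xv(x)\,dx+o_P(1)\Big)
\]
given the past, and conditional variance $O_P(\theta/b^2)$.

The conditional variances sum to $O_P(1/b)$, so the martingale terms tend to zero uniformly in probability. For $k=k_0+\lfloor N\tau\rfloor$ and $x>0$, put
\[
U_n(\tau,x)=\tfrac1b\,\#\{j\in B_k:|f_j|>\theta x\},\qquad p_n(\tau,x)=\mathbf 1\{M_k>\theta x\}.
\]
Then $U_n(1-p_n)=0$. Using (\ref{eq:clean}) again, we have, uniformly in $\tau\le L$,
\begin{equation}\label{eq:weak}
\int_0^\infty\! v\,\big(U_n(\tau)-U_n(0)\big)\,dx
=\frac12\int_0^\tau\Big(v'(0)+\int_0^\infty(v''U_n-3xv\,p_n)\,dx\Big)d\tau'+o_P(1).
\end{equation}

\emph{Step 3: the limit.} Pass to a subsequence on which the errors in (\ref{eq:weak}) vanish almost surely for a countable dense family of odd test functions $v$, and fix such an outcome. By (\ref{eq:weak}), the maps $\tau\mapsto\int vU_n(\tau)$ are asymptotically equicontinuous. Also $U_n$ is monotone in $x$. So every subsequence has a further one along which $U_n\to U$ almost everywhere and $p_n\to p$ weak-$*$. The limit takes values in $[0,1]^2$, satisfies (\ref{eq:weak}) without error, and has $U(1-p)=0$.

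A stationary solution of the same equation is
\[
U^*(x)=\tfrac12(1-x)_+^2(2+x),\qquad p^*(x)=\mathbf 1\{x<1\}.
\]
Extend $V=U-U^*$ to an odd function of $x$, and $p,p^*$ to even ones. Then
\[
V_\tau-\tfrac12V_{xx}=-\tfrac32x(p-p^*)
\]
in the sense of distributions. The right side is locally bounded. By interior regularity for the heat equation, $V$ is continuous for $\tau>0$, and $V_\tau,V_{xx}$ are locally square integrable. In particular $V(\tau,0)=0$.

Let $x>0$. Where $V>0$ we have $p=1$, and where $V<0$ we have $p^*=1$. So $V(p-p^*)\ge0$, and by Kato's inequality $|V|$ is a subsolution of the heat equation on the half-line. It is at most $1$ and vanishes at $x=0$. The maximum principle gives
\[
|V(\tau,x)|\le P(\sqrt\tau\,|Z|\le x)\le x/\sqrt\tau .
\]
Since $U^*(x)\ge(1-x)^2$ on $[0,1]$, we get $U>0$, and hence $p=1$, for $x<1-\tau^{-1/4}$.

Now $\min(M_k/\theta,1)^2=\int_0^12xp_n\,dx$. So, almost surely along our subsequence,
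\[
\liminf_n\ \av\min(M_k/\theta,1)^2\ge\frac1L\int_0^L(1-2\tau^{-1/4})\,d\tau\ge1-3L^{-1/4}.
\]
Finally, for each fixed $A>0$ and uniformly in the window,
\begin{equation}\label{eq:GM}
2E(G_k\mid\text{past})\ge(1-o_P(1))\,\frac cr\min(M_{k-1},A\theta)^2 .
\end{equation}
Take $A=1$ and apply Fatou's lemma.
\end{proof}

The windows now combine to match Lemma \ref{lem:ub}.

\begin{lemma}\label{lem:lb}
If $b\to\infty$ and $b=o(n)$, the sorted greedy algorithm has gain at least $(1-o(1))K(3\gamma/2)^{2/3}$.
\end{lemma}

\begin{proof}
Group the sum in (\ref{eq:lb}) by windows. Apply Lemma \ref{lem:hydro} and Fatou's lemma in $t$, let $\Lambda\to\infty$, and use (\ref{eq:theta}).
\end{proof}

\section{Hopfield forms with a fixed buffer}\label{sec:fixed}

In this section $b$ is fixed, and implicit constants may depend on it. Within a window, $\theta\asymp n^{-1/3}$ and $N\asymp n^{1/3}$. The fields in the buffer now remain random in the limit, and are described by a particle system.

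Start $b$ independent reflected standard Brownian motions at $0$. New points fall on $(0,\infty)$ as a Poisson process of intensity $\frac{3b}2\,dx\,d\tau$. A point that falls below the highest particle replaces it. Write $X_1(\tau)\le\dots\le X_b(\tau)$ for the positions.

Ordered initial states can be coupled so that they stay ordered. Since we start from the lowest state, $X(\tau)$ increases stochastically with $\tau$, and we may define
\begin{equation}\label{eq:lambda}
\lambda_b=\lim_{\tau\to\infty}EX_b(\tau)^2 .
\end{equation}

\begin{lemma}\label{lem:part}
We have $0<\lambda_b\le1$ and $\lambda_1=2\cdot3^{-1/3}\,\Gamma(2/3)/\Gamma(1/3)$. For all $a,L>0$,
\begin{equation}\label{eq:occ}
\frac1L\int_0^LE\,\#\{i:X_i(\tau)\le a\}\,d\tau\le\frac{3ba}2\Big(\lambda_b+\frac2L\Big).
\end{equation}
\end{lemma}

\begin{proof}
The system is dominated by the one without replacements, so it does not explode and has all moments. For even $u$ with $u(0)=0$ and $u'$ Lipschitz, It\^o's formula gives
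\[
E\sum_iu(X_i(L))=\frac12\int_0^LE\Big(\sum_iu''(X_i)-3b\int_0^{X_b}xu'(x)\,dx\Big)d\tau .
\]
Taking $u=x^2$ gives $\int_0^LEX_b^3\,d\tau\le L$ for all $L$. By monotonicity $EX_b(\tau)^3\le1$, so $\lambda_b\le1$. Also $\lambda_b\ge EX_b(1)^2>0$.

Next take $u'(x)=\min(x/a,1)$ for $x\ge0$. The left side is at most $b$, and the inner integral is at most $X_b^2/2$. This proves (\ref{eq:occ}).

For $b=1$, let $U(x)=\lim_\tau P(X_1(\tau)>x)$. Take $v=u'$ smooth and compactly supported, divide by $L$ and let $L\to\infty$. We get $v'(0)+\int_0^\infty(v''-3xv)U\,dx=0$, that is, $U''=3xU$ and $U(0)=1$. Since $U$ is bounded, $U(x)=\Ai(3^{1/3}x)/\Ai(0)$. Then $\lambda_1=\int_0^\infty2xU\,dx=-\frac23U'(0)$, and $\Ai'(0)/\Ai(0)=-3^{1/3}\Gamma(2/3)/\Gamma(1/3)$.
\end{proof}

Both bounds on the gain will follow from one comparison with this system. Regard an algorithm as signing columns one at a time. Call a signing a \emph{mistake} if $sx_jf_j<-n^{-1/4}$. Call a window \emph{regular} if it contains no mistake and $\big|\|S_{k_0}\|-r\big|\le n^{-1/4}$.

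\begin{lemma}\label{lem:dom}
Fix $t$ and $\Lambda$, and take any sequence of $b$-buffer algorithms. There are processes $X^n$, with $X^n(\tau)\to X(\tau)$ in law for each $\tau$, such that the following holds outside an event of probability $o(1)$. If the window is regular, then for every step $k$ in it and every $i\le|B_k|$, the $i$th smallest of the numbers $|f_j|/\theta$, $j\in B_k$, is at least $X_i^n((k-k_0)/N)-o(1)$.
\end{lemma}

\begin{proof}
On $\Omega$, the vector $S$ moves by $O(n^{-1/3})$ during the window, and each field moves by $O(N\kappa(2))=o(1)$. A column of $B_{k_0}$ whose initial field exceeds $1$ in size therefore keeps $|f_j|/\theta\ge1/(2\theta)\to\infty$. We leave such columns out, since the process $X^n$ constructed below is $O_P(1)$.

This time, let the clean field $\hat f_j$ start from the true field at time $k_0$ or on arrival, and change by $g_k^Th_j/n$ at every later step. With probability $1-o(1)$, throughout the window:
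\begin{itemize}
\item $|Z_k|$ and $|Z_k'|$ are at most $\log n$;
\item every clean field stays within $\theta\log n$ of its initial value;
\item at most $n^{1/10}$ arrivals are \emph{weak}, meaning that $|Z_k|\le n^{-1/4}\log n$.
\end{itemize}

Suppose the window is regular. We claim that $f_j-\hat f_j=o(\theta)$ uniformly, and that every arrival $k$ that is not weak receives the sign $\hat x_k$ if it is signed in the window. We use induction over the signings.

The fields are $O(\log n)$, so the last term in (\ref{eq:g}) contributes $O(N\log^2n/n)=o(\theta)$ to $f_j-\hat f_j$. Every other contribution comes from a column that was unsigned when $\hat f_j$ started, is unsigned now, or was given a sign $x_i\ne\hat x_i$. By induction there are at most $2b+n^{1/10}$ of these. Each contributes at most $2\kappa(2)$, for a total of $o(\theta)$. It follows that the field of an arrival that is not weak keeps its sign and stays larger than $n^{-1/4}$ in size. Giving it the sign $-\hat x_k$ would be a mistake. This proves the claim.

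We now define $X^n$, starting from $0$. Before step $k$, order the columns in the buffer by increasing $|\hat f_j|$. Apply Gram--Schmidt to the vectors $\sign(\hat f_j)h_j$, and complete the result to an orthonormal family $v_1,\dots,v_b$. Replace $X_i^n$ by $|X_i^n+\eta_i|$, where $\eta_i=N^{-1/2}g_k^Tv_i$. Then insert the point $(r-2n^{-1/4})|Z_k|/\theta$, keep the $b$ lowest points, and sort them.

The $\eta_i$ are independent $\mathcal N(0,1/N)$ variables, independent of $Z_k$ and of the past. Between replacements, the particles are thus reflected Brownian motions sampled on a grid. By (\ref{eq:N}), the inserted points converge to the Poisson process above. Hence $X^n$ converges in law to $X$.

Finally we compare $X^n$ with the clean fields. By (\ref{eq:rip}), $v_i$ is within $O(\kappa(b))$ of the corresponding $\sign(\hat f_j)h_j/\sqrt m$. So $|\hat f_j|/\theta$ undergoes the same map $x\mapsto|x+\eta_i|$, up to errors whose sum over the window is $O_P(N^{1/2}\kappa(b))=o_P(1)$. For $x,x'\ge0$ and $\delta\ge0$,
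\[
x\ge x'-\delta\quad\text{implies}\quad|x+\eta|\ge|x'+\eta|-\max(\delta,|\eta|).
\]
All the reflections together therefore cost at most the largest $|\eta_i|$ in the window, which is $o_P(1)$. In a regular window, the new column has $|f_k|/\theta$ at least as large as the inserted point. Whichever columns the algorithm retains, their ordered values dominate those of the $b$ lowest. So the comparison is preserved at every step.
\end{proof}

\subsection{Lower-bounding the gain of the sorted greedy algorithm}

The sorted greedy algorithm makes no mistakes, and by (\ref{eq:conc}) its windows are regular with probability $1-o(1)$. Lemma \ref{lem:dom} with $i=b$, together with (\ref{eq:GM}) for arbitrarily large $A$, gives
\[
\liminf_n\frac r{c\theta^2}\av(2EG_k)\ge\frac1L\int_0^LEX_b(\tau)^2\,d\tau .
\]
The right side tends to $\lambda_b$ as $L\to\infty$. As in Lemma \ref{lem:lb}, we conclude that
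\begin{equation}\label{eq:flb}
\mathcal G\ge(\lambda_b-o(1))K(3\gamma/2)^{2/3}.
\end{equation}

\subsection{Upper-bounding the gain of an arbitrary algorithm}

We repeat the argument of Section \ref{sec:ub} with the constant weight $w=\varepsilon n^{-1/3}$, where $\varepsilon>0$ is fixed, and refine it in three places.

First, the derivative of the objective in (\ref{eq:F}) with respect to $z_j$ is within $2w+2b\kappa(2)$ of $2sf_j$, both before and after an arrival. If $|f_j|>w+b\kappa(2)$, both maxima are therefore attained with $z_j=s\sign f_j$, and we may treat column $j$ as signed in Lemma \ref{lem:step}. At step $k$ only $\nu_{k-1}$ terms of the sum remain, where
\[
\nu_k=\#\{j\in B_k:|f_j|\le w+b\kappa(2)\}.
\]
Second, the same derivative estimate shows that a mistake lowers $F$ by at least $n^{-1/4}$. Third, considering $R\ge r_k/2$ and $R<r_k/2$ separately,
\[
\min\Big(w,\frac{cw^2}{3R}\Big)\le\frac{Cw^2}{r_k}+\frac c{2r_k}(R-r_k)^2 .
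\]
We use this with (\ref{eq:psi}) and (\ref{eq:id}) in place of (\ref{eq:tan}). The result is (\ref{eq:rec}) with $a_k=c/r_k$, $\sum|\epsilon_k|=O(1/n)$ and
\begin{equation}\label{eq:dk}
d_k=\frac{Cw^2}{r_k}+\frac{\alpha+o(1)}{nw}E\nu_{k-1}
-\frac c{2r_k}E(\|y_{k-1}\|-r_k)^2-n^{-1/4}P(\text{mistake at step }k).
\end{equation}

We may assume that the gain is nonnegative, so that $e_n\ge0$. The positive terms of (\ref{eq:dk}) sum to $O(n^{1/3})$. By (\ref{eq:sol}), then,
\[
\sum_kE(\|y_{k-1}\|-r_k)^2=O(n^{1/3}),\qquad \sum_kP(\text{mistake at step }k)=O(n^{7/12}).
\]
On $\Omega$ we have $\|y_k-S_k\|=O(n^{-1/2})$, and both $S_k$ and $r_k$ vary by $O(n^{-1/3})$ in any window. The number of windows is of order $n^{2/3}$. By Markov's inequality, the expected fraction of irregular windows tends to zero. Since $\nu_k\le b$, their contribution to the second term of (\ref{eq:dk}) adds only $o(n^{-2/3})$ to the bound on $e_n$.

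For the regular windows, Lemma \ref{lem:dom} and (\ref{eq:occ}) with $a=w/\theta+o(1)$ give, at each $t\in(0,1)$,
\[
\frac\alpha{nw}\av E(\nu_{k-1};\text{ regular})\le\frac{3\alpha\gamma}{2\theta}\Big(\lambda_b+\frac2L+o(1)\Big).
\]
The left side is $O(n^{-2/3})$ uniformly in $t$, so we may integrate in $t$ by the reverse Fatou lemma. The first term of (\ref{eq:dk}) contributes at most $C\varepsilon^2n^{-2/3}$. Letting $\Lambda\to\infty$ and $\varepsilon\to0$, and using (\ref{eq:theta}), we obtain
\begin{equation}\label{eq:fub}
\mathcal G_n(b)\le(\lambda_b+o(1))K(3\gamma/2)^{2/3}.
\end{equation}

The results of Sections \ref{sec:large} and \ref{sec:fixed} combine as follows.

\begin{theorem}\label{thm:main}
Let $H$ be an $m\times n$ standard Gaussian matrix with $m=\alpha n$, and let $1\le b=b(n)=o(n)$. For both the positive and the negative Hopfield form,
\[
\mathcal G_n(b)=(\lambda_b+o(1))\,K\Big(\frac{3b}{2n}\Big)^{2/3},
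\]
and the gain of the sorted greedy algorithm has the same asymptotics. The constants $\lambda_b$, defined in (\ref{eq:lambda}), satisfy
\[
0<\lambda_b\le1,\qquad \lambda_1=\frac{2\,\Gamma(2/3)}{3^{1/3}\,\Gamma(1/3)},\qquad\lim_{b\to\infty}\lambda_b=1 .
\]
\end{theorem}

\begin{proof}
Divide either gain by $K(3b/(2n))^{2/3}$. For fixed $b$ the ratio tends to $\lambda_b$, by (\ref{eq:flb}) and (\ref{eq:fub}). For $b\to\infty$ it tends to $1$, by Lemmas \ref{lem:ub} and \ref{lem:lb}. If $b$ grows slowly enough, the ratio is also $\lambda_b+o(1)$, and hence $\lambda_b\to1$. Every subsequence of $b(n)$ has a further one that is constant or tends to infinity, which gives the general case. The remaining claims are in Lemma \ref{lem:part}.
\end{proof}

Since the theorem holds for every sequence $b=o(n)$, it also describes buffers of size $\gamma n$ when first $n\to\infty$ and then $\gamma\to0$.

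\section{Hopfield forms with lookahead}\label{sec:look}

An algorithm has \emph{lookahead $b$} if it signs each column $j$ by the end of step $j+b$. It is a $b$-buffer algorithm that cannot hold any column for long. The relaxed energy shows that such algorithms gain far less.

Let $w=2\kappa(b)$. On arrival, give column $j$ the permanent weight
\[
w_j=\max\big(w,\min(1,|h_j^Ty_{j-1}|)\big).
\]
This is allowed because Lemma \ref{lem:step} is deterministic. The larger weight costs nothing, since $\psi_{w_j}(h_j^Ty_{j-1})=\psi_w(h_j^Ty_{j-1})$. At step $k$, the sum in Lemma \ref{lem:step} has conditional mean at most $\sum_{k-b\le j<k}4\alpha/(nw_j)$. We pay for these terms in advance by adding to $F_k$ the quantity
\[
T_k=\sum_{j\le k}\frac{4\alpha(j+b-k)_+}{nw_j},\qquad 0\le T_k\le\frac{4\alpha b\gamma}w=O(b).
\]
The conditional mean increase of $F+T$ at step $k$ is then at most $E_Z\chi(\|y_{k-1}\|Z)+4\alpha\gamma$, where
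\[
\chi(f)=\psi_w(f)+\frac{4\alpha\gamma}{\max(w,|f|)} .
\]
For large $n$ we have $w^2\ge6\alpha\gamma$. Then $\chi$ is an increasing concave function of $f^2$, with slope at most $1/|f|$. The bound on the density of $r_k|Z|$ gives
\begin{equation}\label{eq:chi}
E\chi(r_kZ)\le2cr_k+\frac{cw^2}{3r_k}+4\alpha\gamma\Big(1+\frac c{r_k}\log\frac ew\Big)
\le2cr_k+\frac{C\gamma\log(1/\gamma)}{r_k}.
\end{equation}

\begin{theorem}
Let $1\le b=o(n)$. For either Hopfield form and all large $n$, every algorithm with lookahead $b$ has gain at most $C(b/n)\log(n/b)$. In particular, the sorted greedy algorithm with a buffer of one column gains more than any algorithm with lookahead $o(n^{1/3}/\log n)$.
\end{theorem}

\begin{proof}
Define $e_k$ as in Section \ref{sec:ub}, with $F_k+T_k$ in place of $F_k$. Equation (\ref{eq:y}) still holds, because $w_j\le1$ and $T_k=O(b)$. Take the tangent to $R^2\mapsto E\chi(RZ)$ at $r_k^2$ and use (\ref{eq:chi}). This gives (\ref{eq:rec}) with $d_k=C\gamma\log(1/\gamma)/r_k$ and $\sum|\epsilon_k|=O(\gamma)$. The bound follows from (\ref{eq:sol}), and the comparison from Theorem \ref{thm:main}.
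\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined, to leading order, what the greedy algorithm for the Hopfield forms loses by signing each column at once instead of using a buffer of size $b=o(n)$. The loss is of order $(b/n)^{2/3}$. Sorting the buffer by correlation with the current sum recovers it, and unlimited computation does not improve the leading constant. The benefit comes from holding a few nearly undecided columns for a long time, which lookahead cannot do.

Three questions remain open. We have not found the optimal energy at a fixed ratio $b/n>0$, where the interactions within the buffer are no longer negligible. We do not know whether the logarithm in the lookahead bound is needed. Finally, our proofs use Gaussian patterns, and we make no claim about Bernoulli patterns.

\end{document}
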